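# Mixed-precision refinement for the Sylvester equation: the sharp convergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative refinement of solutions to $AX+XB=C$ when the Schur decompositions of $A$ and $B$ are computed in low precision, with total backward error at most $\varepsilon$. Existing analyses require $\varepsilon$ to be below the separation $\operatorname{sep}(A,-B)$. We show that convergence is governed by Varah's pseudospectral separation $\delta=\operatorname{sep}_\lambda(A,-B)$, which is never smaller and, for nonnormal coefficients, can be exponentially larger. In exact arithmetic, the stationary iteration of Dmytryshyn, Fasi, Higham, and Liu converges for all complex backward errors of size $\varepsilon$ if and only if $\varepsilon<\delta/2$. Damping extends the range to $\varepsilon<\delta$, beyond which the triangular equations can be singular. Both ranges persist in floating-point arithmetic, provided that certain nearby equations are not too ill conditioned for the *high* precision, and a restarted variant then attains a relative residual of the order of the high-precision unit roundoff. To make this proviso explicit, we bound $1/\operatorname{sep}$ by a constant times $\delta^{-2}\min\{\sqrt p,\delta^{-1}\}$ for normalized coefficients, the smaller of which has order $p$. Neither the factor $\sqrt p$ nor the exponent three in the dimension-free bound can be improved.

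**Keywords.** Sylvester equation, iterative refinement, mixed precision, rounding error analysis, separation, pseudospectra

## 1 Introduction

Given $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $C\in\mathbb C^{m\times n}$, we seek the solution $X$ of the Sylvester equation

$$AX+XB=C. \tag{1.1}$$

This is a linear system of order $mn$ with coefficient matrix $M=I_n\otimes A+B^T\otimes I_m$, and the choice $B=A^*$ gives the Lyapunov equation. The surveys [5], [17] describe the theory, the algorithms, and the applications in control and model reduction.

Most of the work in the Bartels–Stewart algorithm [2] goes into the Schur decompositions of $A$ and $B$. Dmytryshyn, Fasi, Higham, and Liu [8] compute these in a low precision, with unit roundoff $u_\ell$, and recover the accuracy with a stationary iteration run in a high precision, with unit roundoff $u_h$. Their main results [8, Thms. 3.1 and 3.2] bound the limiting forward error and residual. Both require

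$$c_3u_\ell\,\kappa_\infty(M)<1, \tag{1.2}$$

where $c_3\le mn$ measures the error in the Schur decompositions.

Later analyses have a restriction of the same kind. The low-precision error is multiplied by the norm of an inverse Sylvester or Lyapunov operator in the work on low-rank Lyapunov equations [4], on Riccati equations [21], and on the matrix square root [11]. For general linear systems, GMRES-based refinement [1], [6] tolerates larger condition numbers, but its analysis does not guarantee a small number of GMRES iterations.

Condition (1.2) guards against arbitrary perturbations of $M$. The errors in the Schur decompositions, however, perturb $M$ by another Sylvester operator, and every complex multiple of this perturbation is again of that form. We exploit this fact. Let $\varepsilon$ bound the sum of the spectral norms of the two backward errors, and let $\delta=\operatorname{sep}_\lambda(A,-B)$ be the pseudospectral separation, defined in (2.1). Our results are as follows.

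- In exact arithmetic, for $\varepsilon<\delta$, the worst-case convergence factor of the iteration in [8] over complex backward errors is exactly $\varepsilon/(\delta-\varepsilon)$. Damping reduces it to $\varepsilon/\delta$, which no fixed polynomial acceleration can improve (Theorem 3.1).
- In floating-point arithmetic, the same ranges are valid under a conditioning requirement, (3.7), relative to the high precision. The iteration in [8] converges to a limiting accuracy (Theorem 3.3), and a restarted variant reaches a relative residual $O((m+n)u_h)$ (Theorem 3.4).
- With $\mu=\|A\|_2+\|B\|_2$ and $p=\min(m,n)$, we have $\|M^{-1}\|_2\le 9\mu\delta^{-2}\min\{\sqrt p,2\mu/\delta\}$. Examples attain the first bound up to a constant and the second up to a logarithm (Theorems 4.1 and 4.2).
- Consequently, if $\varepsilon/\delta$ is bounded away from one, requirement (3.7) holds whenever $u_h$ is below $u_\ell^2$ by a factor polynomial in the dimensions and in $\ln(1/u_h)$ (Theorem 5.1).

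When $\varepsilon$ is a constant multiple of $u_\ell\mu$, the convergence region thus contains equations with condition number of order $u_\ell^{-2}$ and, in large dimension, nearly $u_\ell^{-3}$. The gain is due to nonnormality: for normal coefficients, $\delta=1/\|M^{-1}\|_2$.

The quantity $\operatorname{sep}_\lambda$ was introduced by Varah [19] and studied by Demmel [7]; see [15] for its history and computation. The work closest in spirit to ours is that of Karow and Kressner [14], who use $\operatorname{sep}_\lambda$ and analytic perturbation arguments to bound the change in an invariant subspace. We credit other ingredients where they are used.

The next section fixes the notation. In Section 3, we determine the convergence threshold and analyze the rounding errors. In Section 4, we compare the two separations, and in Section 5 we apply the results to the complete mixed-precision solver. Section 6 contains concluding remarks.

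## 2 Background

We use the standard model of floating-point arithmetic [13, sect. 2.2], without underflow or overflow. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the induced norm of a linear operator on $\mathbb C^{m\times n}$. We write $\|\cdot\|_2$ for the spectral norm, $\Lambda(\cdot)$ for the spectrum, and $\rho(\cdot)$ for the spectral radius. Absolute values of matrices, and inequalities between them, are taken entrywise.

### 2.1 Two measures of separation

Let $\mathcal SY=AY+YB$. We assume throughout that $\mathcal S$ is nonsingular and that $C\ne0$. The usual separation is $\operatorname{sep}(A,-B)=1/\|\mathcal S^{-1}\|$. The pseudospectral separation is

$$\delta=\operatorname{sep}_\lambda(A,-B)=\min_{z\in\mathbb C}\bigl(\sigma_{\min}(zI-A)+\sigma_{\min}(zI+B)\bigr). \tag{2.1}$$

A Sylvester operator is singular exactly when its first coefficient and the negative of its second share an eigenvalue. Moreover, $\sigma_{\min}(zI-A)$ is the distance from $A$ to the matrices having the eigenvalue $z$. Hence [15], [19]

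$$\delta=\min\bigl\{\|E\|_2+\|F\|_2:\ Y\mapsto(A-E)Y+Y(B-F)\text{ is singular}\bigr\}, \tag{2.2}$$

where $E$ and $F$ are complex. It follows that

$$\operatorname{sep}(A,-B)\le\delta\le\mu:=\|A\|_2+\|B\|_2,$$

and that perturbing the coefficients by $E$ and $F$ changes $\delta$ by at most $\|E\|_2+\|F\|_2$.

The two separations can be far apart. Let $A=B=\frac12I+J$, where $J$ is the nilpotent Jordan block of order $n\ge2$. For every $z$, one of $|z\pm\frac12|$ is at least $\frac12$, so a finite Neumann series bounds one of the two resolvents in (2.1) by $2^{n+1}-2$. Expanding $\mathcal S^{-1}$ in the same way, we obtain

$$\delta>2^{-n-1},\qquad e_1^T\,\mathcal S^{-1}(e_ne_1^T)\,e_n=\binom{2n-2}{n-1}\ge\frac{4^{n-1}}{2n-1}. \tag{2.3}$$

For $n=20$, this gives $\delta>4.7\times10^{-7}$ and $\operatorname{sep}(A,-B)<2.9\times10^{-11}$.

### 2.2 The stationary iteration

A backward stable Schur decomposition is the exact decomposition of a nearby matrix. After unitary changes of basis, which preserve both separations, we may therefore write

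$$A=T_A+E,\qquad B=T_B+F,\qquad \|E\|_2+\|F\|_2\le\varepsilon, \tag{2.4}$$

with $T_A$ and $T_B$ upper quasi-triangular. We account for the rounding errors in the changes of basis in Section 5. Put

$$\mathcal DY=T_AY+YT_B,\qquad \mathcal PY=EY+YF,$$

so that $\mathcal S=\mathcal D+\mathcal P$ and $\|\mathcal P\|\le\varepsilon$. For $0<\omega\le1$, consider the iteration

$$\mathcal DD_i=C-\mathcal SY_i,\qquad Y_{i+1}=Y_i+\omega D_i. \tag{2.5}$$

The undamped case $\omega=1$ is [8, Alg. 3.1]. With $\alpha=1-\omega$, each step multiplies the residual by

$$\mathcal H=I-\omega\mathcal S\mathcal D^{-1}=\alpha I-\omega\mathcal P\mathcal D^{-1}.$$

We measure residuals against

$$b(Y)=\|C\|+\nu\|Y\|,\qquad \nu=\|T_A\|+\|T_B\|+\|E\|+\|F\|.$$

The number $\nu$ bounds $\|\mathcal S\|$ and $\|\mathcal D\|$, and it exceeds $\|A\|+\|B\|$ by at most $2(\|E\|+\|F\|)$. Note that $b(X)\le2\nu\|X\|$.

## 3 Iterative refinement up to the pseudospectral threshold

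### 3.1 Convergence in exact arithmetic

Fix $A$, $B$, and $\varepsilon>0$, and let $q=\varepsilon/\delta$. Call a complex pair $(E,F)$ *admissible* if $\|E\|_2+\|F\|_2\le\varepsilon$. Every admissible pair gives a splitting (2.4) in the Schur bases of $A-E$ and $B-F$, so triangularity imposes no restriction here.

We first show that

$$\bigcup_{(E,F)\text{ admissible}}\Lambda(\mathcal P\mathcal S^{-1})=\{\zeta\in\mathbb C:|\zeta|\le q\}. \tag{3.1}$$

The argument is the one underlying Doyle's structured singular value [9]. If $\zeta\ne0$ is an eigenvalue, then $\mathcal S-\zeta^{-1}\mathcal P$ is singular, and (2.2) gives $\varepsilon/|\zeta|\ge\delta$. Conversely, let $(E_*,F_*)$ attain the minimum in (2.2). For $|\zeta|\le q$, the pair $(\zeta E_*,\zeta F_*)$ is admissible and produces the eigenvalue $\zeta$.

Since $\mathcal D=(I-\mathcal P\mathcal S^{-1})\mathcal S$, the operator $\mathcal D$ is nonsingular for all admissible pairs if and only if $q<1$. In that case, the possible eigenvalues of $\mathcal S\mathcal D^{-1}$ are $x=1/(1-\zeta)$ with $|\zeta|\le q$. They fill the disk with diameter $[1/(1+q),1/(1-q)]$, that is,

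$$|1-(1-q^2)x|\le q.$$

The maximum of $|1-\omega x|$ on this disk is $q/(1-q)$ for $\omega=1$ and $q$ for $\omega=1-q^2$.

Finally, let $\varphi$ be a polynomial of degree at most $k$ with $\varphi(0)=1$. As a polynomial in $w=1-(1-q^2)x$, it takes the value $1$ at $w=1$. The maximum principle for $\varphi/w^k$ on $|w|\ge q$ shows that $|\varphi|\ge q^k$ somewhere on $|w|=q$; this is Zarantonello's lemma [16, Chap. 6]. We have proved the following result.

**Theorem 3.1.** *Let $q=\varepsilon/\delta$. If $q\ge1$, then $\mathcal D$ is singular for some admissible pair. If $q<1$, then $\mathcal D$ is nonsingular for every admissible pair, and the following hold, with maxima taken over all such pairs.*

1. *For $\omega=1$, $\max\rho(\mathcal H)=q/(1-q)$. Thus the undamped iteration converges for all admissible pairs and all initial guesses if and only if $\varepsilon<\delta/2$.*
2. *For $\omega=1-q^2$, $\max\rho(\mathcal H)=q$.*
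3. *For every polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$, $\max\rho(\varphi(\mathcal S\mathcal D^{-1}))\ge q^k$.*

The upper bounds apply in particular to real backward errors. We claim sharpness only for complex ones.

A rounding error analysis needs more than the spectral radius, because the powers of $\mathcal H$ can be large before they decay. For the rest of this section, fix the pair $(E,F)$ and parameters

$$0<\theta<1,\qquad 0\le\alpha\le\theta^2,\qquad r=\frac{1+\theta}{\theta+\alpha}>1,$$

and define

$$L=\max_{|t|\le r}\|(\mathcal S-t\mathcal P)^{-1}\|. \tag{3.2}$$

By (2.2), $L$ is finite if $r\varepsilon<\delta$. For $\omega=1$ and $q<1$, this inequality reads $\theta>q/(1-q)$. For $\omega=1-\theta^2$, it reads $\theta>q$. In both cases $\theta$ can be any number between the corresponding factor in Theorem 3.1 and one.

Suppose that $L$ is finite. A direct computation gives

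$$(I-z\mathcal H)\mathcal D=(1-\alpha z)\bigl(\mathcal S-t(z)\mathcal P\bigr),\qquad t(z)=\frac{1-z}{1-\alpha z}.$$

The map $t$ takes $|z|\le1/\theta$ onto the disk with diameter $[-(1-\theta)/(\theta-\alpha),\,r]$. Since $\alpha\le\theta^2$, this disk lies in $|t|\le r$. Hence $\mathcal D^{-1}(I-z\mathcal H)^{-1}$ is holomorphic near $|z|\le1/\theta$, and on that disk its norm is at most $L/|1-\alpha z|$.

By Parseval's identity, the mean of $|1-\alpha z|^{-2}$ on $|z|=1/\theta$ is $(1-\alpha^2/\theta^2)^{-1}\le1/\omega$. The mean of $|1-\alpha z|^{-1}$ is therefore at most $\omega^{-1/2}\le1/\omega$. Cauchy's formula for the Taylor coefficients now yields the estimate on which our analysis rests.

**Lemma 3.2.** *If $L$ is finite, and in particular if $r\varepsilon<\delta$, then $\|\mathcal D^{-1}\mathcal H^k\|\le L\theta^k/\omega$ for all $k\ge0$.*

### 3.2 A restarted iteration and its computational cost

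Iteration (2.5) commits an error proportional to $\|Y_i\|$ at every step, and $\mathcal H$ may amplify it. Algorithm 3.1 instead updates the residual recursively, so that the errors are proportional to the corrections. It recomputes the residual only at the start of each pass through the outer loop, which we call a *cycle*.

This device is familiar as residual replacement [12], [18]. Refinement with an inner stationary iteration is also studied in [20].

> **Algorithm 3.1: Restarted stationary iteration.**
>
> **Input:** $T_A$, $T_B$, $E$, $F$, $C$, and $\omega=1-\alpha$.
>
> 1. $Y_0\gets0$
> 2. **for** $j=0,1,\dots$ **do**
> 3. $\quad G_0\gets C-AY_j-Y_jB$, $\ Z\gets0$, $\ i\gets0$
> 4. $\quad$ **repeat**
> 5. $\qquad$ Solve $T_AD_i+D_iT_B=G_i$.
> 6. $\qquad Z\gets Z+\omega D_i$
> 7. $\qquad G_{i+1}\gets\alpha G_i-\omega(ED_i+D_iF)$, $\ i\gets i+1$
> 8. $\quad$ **until** $\|G_i\|\le u_h\nu\|D_0\|$
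> 9. $\quad Y_{j+1}\gets Y_j+Z$

An inner step consists of one quasi-triangular solve and two matrix products. It costs about $3mn(m+n)$ flops, as does a step of (2.5). Each restart adds $2mn(m+n)$ flops, and the extra storage is $O(mn)$.

### 3.3 Model of the rounding errors

From now on, $Y_j$, $D_i$, $G_i$, and $Z$ denote computed quantities, and $R_j=C-\mathcal SY_j$ is the exact residual of $Y_j$. We regard the test on line 8 as evaluated exactly. Let

$$k_*=\Bigl\lceil\frac{3\ln(1/u_h)}{1-\theta}\Bigr\rceil .$$

We use two constants, $2u_h\le\gamma\le\bar\gamma$. We assume that the computed residual $\widehat R$ of a matrix $Y$, and the computed sum $Y_+$ of $Y$ and a correction $Z$, satisfy

$$\begin{gathered}|\widehat R-(C-\mathcal SY)|\le\gamma\bigl(|C|+|A||Y|+|Y||B|\bigr),\\ Y_+=Y+Z+\Phi,\qquad\|\Phi\|\le u_h\|Y_+\|.\end{gathered} \tag{3.3}$$

In particular, the error in the residual has norm at most $\gamma b(Y)$. For the solve, the recurrence, and the accumulation, we assume that

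$$\mathcal DD_i=G_i+\Gamma_i,\qquad\|\Gamma_i\|\le\bar\gamma\nu\|D_i\|, \tag{3.4}$$

$$G_{i+1}=\alpha G_i-\omega\mathcal PD_i+\Delta_i,\qquad\|\Delta_i\|\le\bar\gamma\nu\|D_i\|, \tag{3.5}$$

$$\Bigl\|Z-\omega\sum_{i<k}D_i\Bigr\|\le\bar\gamma\sum_{i<k}\|D_i\|\quad\text{after }k\le k_*\text{ steps}. \tag{3.6}$$

These are the standard bounds for matrix products, summation, and the Bartels–Stewart substitution [13, sects. 3.5, 3.6, 4.2, and 16.1]. For (3.5), note that $\|G_i\|\le(1+\bar\gamma)\nu\|D_i\|$ by (3.4). When all operations are in high precision, the bounds hold with

$$\gamma=O\bigl((m+n)u_h\bigr),\qquad\bar\gamma=O\bigl((m+n+k_*)u_h\bigr).$$

Our requirement on the high precision is

$$\xi:=\frac{\eta}{1-\theta}\le\frac1{20},\qquad\text{where }\ \eta:=\frac{\bar\gamma\nu L}{\omega}. \tag{3.7}$$

It asks that the operators $\mathcal S-t\mathcal P$, $|t|\le r$, be not too ill conditioned for precision $u_h$. Since $\nu L\ge1$, it implies $\bar\gamma\le\eta\le\xi$. It also implies $\gamma\nu\|\mathcal S^{-1}\|\le\xi$.

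### 3.4 Error analysis of the original iteration

Consider (2.5) with $\omega=1$. Only (3.3) and (3.4) are relevant, with $G_i$ the computed residual of $Y_i$, and we take $\bar\gamma=\gamma$. Let $V_i=X-Y_i$. Then

$$\mathcal D(Y_{i+1}-Y_i)=R_i+\Xi_i,\qquad \Xi_i=(G_i-R_i)+\Gamma_i+\mathcal D\Phi_i.$$

Since $\|D_i\|\le\|Y_i\|+(1+u_h)\|Y_{i+1}\|$, we have

$$\|\Xi_i\|\le\gamma\bigl(\|C\|+2\nu\|Y_i\|+2\nu\|Y_{i+1}\|\bigr)\le4\gamma b(X)+2\gamma\nu\bigl(\|V_i\|+\|V_{i+1}\|\bigr). \tag{3.8}$$

Moreover, $R_i=\mathcal SV_i$ gives

$$\mathcal DV_{i+1}=-\mathcal PV_i-\Xi_i=\mathcal H\mathcal DV_i-\Xi_i. \tag{3.9}$$

Define $s_0=\|\mathcal DV_0\|$ and $s_{i+1}=\theta s_i+\|\Xi_i\|$. We unroll (3.9), as in the general theory of stationary methods [13, Chap. 17], and apply Lemma 3.2 to obtain $\|V_i\|\le Ls_i$. By (3.8),

$$(1-2\eta)s_{i+1}\le(\theta+2\eta)s_i+4\gamma b(X).$$

As $1-\theta-4\eta\ge\frac45(1-\theta)$, it follows that

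$$s_i\le\vartheta_0^{\,i}s_0+\frac{5\gamma b(X)}{1-\theta},\qquad\vartheta_0=\frac{\theta+2\eta}{1-2\eta}<1.$$

Substituting this bound into (3.8) gives $\limsup\|\Xi_i\|\le(4+20\xi)\gamma b(X)\le5\gamma b(X)$. Finally, (3.9) shows that $R_{i+1}=\mathcal P(V_{i+1}-V_i)-\Xi_i$. These estimates prove the next theorem.

**Theorem 3.3.** *Let (2.5) be run with $\omega=1$, and suppose that $\varepsilon<\delta/2$ and $\varepsilon/(\delta-\varepsilon)<\theta<1$. If (3.3), (3.4), and (3.7) hold with $\bar\gamma=\gamma$, then*

$$\|X-Y_i\|\le L\vartheta_0^{\,i}\,\|\mathcal D(X-Y_0)\|+10\xi\|X\|$$

*and*

$$\limsup_{i\to\infty}\|R_i\|\le5\gamma\Bigl(1+\frac{2\varepsilon L}{1-\theta}\Bigr)b(X).$$

In the classical regime $r\varepsilon\le\frac12\operatorname{sep}(A,-B)$, a Neumann series gives $L\le2\|\mathcal S^{-1}\|$ and $\varepsilon L\le1$. We then recover, in the Frobenius norm, the small residual of [8, Thm. 3.2].

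Outside that regime, the error model allows the residual to be amplified. Take $T_A=T_B=\frac12I+J$, $E=\varepsilon I$ with $\varepsilon=2^{-n-4}$, $F=0$, and $Y_i=X=e_ne_1^T$. By (2.3), $\delta>7\varepsilon$. The bound (3.3) permits the error $\gamma e_ne_1^T$ in the computed residual. If no other error occurs, then

$$R_{i+1}=-\gamma(I+\varepsilon\mathcal D^{-1})(e_ne_1^T),\qquad\|R_{i+1}\|\ge\frac{2^{n-6}}{2n-1}\,\gamma,$$

although $b(X)=O(\sqrt n)$. We now show that Algorithm 3.1 avoids this loss.

### 3.5 Attainable residual of the restarted iteration

Assume (3.3)–(3.7). Consider one cycle, and imagine for the moment that its inner loop runs indefinitely. From (3.4) and (3.5),

$$\mathcal DD_{i+1}=\mathcal H\mathcal DD_i+\Xi_i,\qquad\Xi_i=\Gamma_{i+1}-\alpha\Gamma_i+\Delta_i.$$

Set $s_0=\|\mathcal DD_0\|$ and $s_{i+1}=\theta s_i+\|\Xi_i\|$. Lemma 3.2 gives $\|D_i\|\le Ls_i/\omega$, that is,

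$$\bar\gamma\nu\|D_i\|\le\eta s_i. \tag{3.10}$$

Thus $\|\Xi_i\|\le\eta(s_{i+1}+2s_i)$, and so

$$s_i\le\vartheta^is_0,\qquad\vartheta=\frac{\theta+2\eta}{1-\eta}\le\theta+4\eta\le1-\tfrac45(1-\theta). \tag{3.11}$$

Also $s_0\le\|G_0\|+\eta s_0$, whence

$$\sum_{i\ge0}s_i\le\frac{\|G_0\|}{(1-\eta)(1-\vartheta)}=\frac{\|G_0\|}{1-\theta-3\eta}. \tag{3.12}$$

To bound the length of the cycle, we combine (3.4), (3.10), (3.11), and $s_0\le\nu\|D_0\|$:

$$\|G_k\|\le2\nu\|D_k\|\le\frac{2\eta}{\bar\gamma}\vartheta^ks_0\le\frac{\vartheta^k}{u_h}\,\nu\|D_0\|.$$

The test on line 8 is therefore passed once $\vartheta^k\le u_h^2$. By (3.11), the cycle ends after $k\le\lceil2\ln u_h/\ln\vartheta\rceil\le k_*$ steps.

Next, (3.4) and (3.5) imply $G_{i+1}=G_i-\omega\mathcal SD_i+\omega\Gamma_i+\Delta_i$. Summing over $i<k$ gives

$$G_0-\mathcal SZ=G_k-\sum_{i<k}(\omega\Gamma_i+\Delta_i)-\mathcal S\Bigl(Z-\omega\sum_{i<k}D_i\Bigr).$$

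We bound the first term by the stopping test and the others by (3.4)–(3.6). With (3.10) and (3.12), this yields

$$\|G_0-\mathcal SZ\|\le4\bar\gamma\nu\sum_{i<k}\|D_i\|\le\frac{4\xi}{1-3\xi}\|G_0\|\le5\xi\|G_0\|. \tag{3.13}$$

We turn to the outer loop. Since

$$R_{j+1}=(R_j-G_0)+(G_0-\mathcal SZ)-\mathcal S\Phi,$$

the bounds (3.3) and (3.13) give

$$\|R_{j+1}\|\le5\xi\|R_j\|+\tfrac54\gamma b(Y_j)+\tfrac12\gamma b(Y_{j+1}).$$

For every $j$ we have

$$\gamma\,|b(Y_j)-b(X)|\le\gamma\nu\|\mathcal S^{-1}R_j\|\le\xi\|R_j\|. \tag{3.14}$$

Therefore $(1-\frac12\xi)\|R_{j+1}\|\le\frac{25}4\xi\|R_j\|+\frac74\gamma b(X)$, which implies $\|R_{j+1}\|\le7\xi\|R_j\|+1.8\gamma b(X)$. As $R_0=C$ and $7\xi\le0.35$, we conclude that

$$\|R_j\|\le(7\xi)^j\|C\|+3\gamma b(X). \tag{3.15}$$

A last application of (3.14) gives $(1-3\xi)\|R_j\|\le(7\xi)^j\|C\|+3\gamma b(Y_j)$. This establishes our main result.

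**Theorem 3.4.** *Let $0<\theta<1$, and let Algorithm 3.1 be run in one of the following settings:*

- *$\omega=1$, $\ \varepsilon<\delta/2$, and $\theta>\varepsilon/(\delta-\varepsilon)$;*
- *$\omega=1-\theta^2$, $\ \varepsilon<\delta$, and $\theta>\varepsilon/\delta$.*

*Assume that the rounding errors satisfy (3.3)–(3.6) and that the high precision satisfies (3.7). Then every cycle ends after at most $\lceil2\ln u_h/\ln(\theta+4\eta)\rceil\le k_*$ steps, and after $j$ cycles*

$$\frac{\|C-AY_j-Y_jB\|}{\|C\|+\nu\|Y_j\|}\le2(7\xi)^j+4\gamma. \tag{3.16}$$

The theorem assumes no relation between $\varepsilon$ and $\operatorname{sep}(A,-B)$, and by Theorem 3.1 its two ranges of $\varepsilon$ cannot be enlarged for complex backward errors. The limiting residual $4\gamma$ is independent of $\theta$, $L$, and $u_\ell$. If $\xi^2=O(\gamma)$, two cycles give a relative residual $O(\gamma)$. The undamped algorithm needs no knowledge of $\delta$, and the damped one needs only a number $\theta$ between $\varepsilon/\delta$ and one.

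The two products on line 7 may also be evaluated in low precision. This adds $O((m+n)u_\ell)(\|E\|+\|F\|)/\nu$ to $\bar\gamma$, a term of second order in $u_\ell$. As long as (3.7) still holds, the limiting residual is unchanged.

### 3.6 Forward error of the restarted iteration

From (3.15) and $b(X)\le2\nu\|X\|$, we obtain

$$\limsup\|X-Y_j\|\le6\gamma\nu\|\mathcal S^{-1}\|\,\|X\|\le6\xi\|X\|. \tag{3.17}$$

For a bound comparable with [8, Thm. 3.1], define the componentwise condition number

$$\operatorname{cond}(\mathcal S,X)=\frac{\bigl\||M^{-1}|\operatorname{vec}(|A||X|+|X||B|)\bigr\|_2}{\|X\|},$$

and write

$$Y_{j+1}-X=\mathcal S^{-1}(G_0-R_j)-\mathcal S^{-1}(G_0-\mathcal SZ)+\Phi.$$

In (3.3), use $|C|\le|A||X|+|X||B|$ and $|Y_j|\le|X|+|X-Y_j|$. This bounds the norm of the first term by $2\gamma\operatorname{cond}(\mathcal S,X)\|X\|+\xi\|X-Y_j\|$.

By (3.3), (3.15), and (3.17), $\limsup\|G_0\|\le8.3\gamma\nu\|X\|$. In view of (3.13), the second term then contributes at most $42\xi^2\|X\|$ in the limit. The third contributes at most $2u_h\|X\|$. Adding the three bounds and using (3.17) gives the following.

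**Corollary 3.5.** *Under the assumptions of Theorem 3.4,*

$$\limsup_{j\to\infty}\frac{\|X-Y_j\|}{\|X\|}\le\min\bigl\{6\gamma\nu\|\mathcal S^{-1}\|,\ \ 2\gamma\operatorname{cond}(\mathcal S,X)+2u_h+48\xi^2\bigr\}.$$

## 4 Conditioning of the equations in the convergence region

How large can $L$ be when only $\delta$ is known? Since $\mathcal S-t\mathcal P$ is a Sylvester operator, it suffices to bound $\|\mathcal S^{-1}\|$ in terms of $\delta$.

The classical tool is Rosenblum's formula [5],

$$X=\frac1{2\pi\mathrm i}\oint(zI-A)^{-1}C(zI+B)^{-1}\,dz, \tag{4.1}$$

where the contour winds once around $\Lambda(A)$ and not around $\Lambda(-B)$. It gives bounds that involve the length of a contour separating the pseudospectra; see, for example, [3, Appendix]. We avoid this unknown length by using an area integral, as in Dyn'kin's functional calculus [10], together with an argument of length–area type.

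### 4.1 An upper bound

Transposing (1.1) if necessary, assume that $m=p=\min(m,n)$. The function $\sigma(z)=\sigma_{\min}(zI-A)$ is Lipschitz with constant one. Let $\chi(z)$ equal $1$ where $\sigma\le\delta/4$, equal $0$ where $\sigma\ge3\delta/4$, and depend linearly on $\sigma$ in

$$\Omega=\{z:\delta/4<\sigma(z)<3\delta/4\}.$$

Then $\chi$ is Lipschitz with compact support, and $|\nabla\chi|\le2/\delta$. It equals $1$ near $\Lambda(A)$ and, by (2.1), vanishes near $\Lambda(-B)$. Its gradient vanishes almost everywhere outside $\Omega$. Since $\sigma(z)\ge|z|-\|A\|_2$, the set $\Omega$ lies in the disk $|z|\le7\mu/4$. All integrals in this subsection are with respect to area.

The Cauchy–Pompeiu formula states that $\chi(w)=-\frac1\pi\int\bar\partial\chi(z)\,(z-w)^{-1}$. Applying the holomorphic functional calculus to both sides gives

$$-\frac1\pi\int\bar\partial\chi\,(zI-A)^{-1}=I,\qquad\int\bar\partial\chi\,(zI+B)^{-1}=0.$$

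The operator $\mathcal S$ maps $(zI-A)^{-1}C(zI+B)^{-1}$ to $(zI-A)^{-1}C-C(zI+B)^{-1}$. Hence

$$X=-\frac1\pi\int\bar\partial\chi\,(zI-A)^{-1}C(zI+B)^{-1}.$$

On $\Omega$, the product of the norms of the two resolvents is at most $1/(\sigma(\delta-\sigma))\le16/(3\delta^2)$. As $|\bar\partial\chi|=|\nabla\chi|/2$, we obtain

$$\|\mathcal S^{-1}\|\le\frac8{3\pi\delta^2}\int_\Omega|\nabla\chi|. \tag{4.2}$$

The pointwise bound on $\nabla\chi$ shows that the integral is at most $49\pi\mu^2/(8\delta)$.

For a second estimate, write

$$\ln\sigma(z)=\ln|\det(zI-A)|-\ln\|\operatorname{adj}(zI-A)\|_2.$$

The logarithm of the norm of a matrix polynomial is subharmonic. The distributional Laplacian of $\ln\sigma$ is therefore at most $2\pi$ times the counting measure of the $m$ eigenvalues of $A$.

Test this inequality against a mollification $\psi\ge0$ of $\chi$ that equals $1$ on $\{\sigma<\delta/8\}$. Because $\ln\sigma$ is Lipschitz near the support of $\nabla\psi$, integration by parts gives $-\int\nabla\psi\cdot\nabla\ln\sigma\le2\pi m$. Letting the mollification radius tend to zero, we get the same inequality for $\chi$.

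On $\Omega$ we have $\nabla\sigma=-(\delta/2)\nabla\chi$, so

$$2\pi m\ge\int_\Omega\frac{\delta}{2\sigma}|\nabla\chi|^2\ge\frac23\int_\Omega|\nabla\chi|^2.$$

By the Cauchy–Schwarz inequality, $\int_\Omega|\nabla\chi|\le\frac74\pi\mu\sqrt{3m}$. Inserting the two estimates into (4.2) proves the following theorem.

**Theorem 4.1.** *Every nonsingular Sylvester operator satisfies*

$$\frac1\delta\le\|\mathcal S^{-1}\|\le\frac{9\mu}{\delta^2}\min\Bigl\{\sqrt p,\ \frac{2\mu}\delta\Bigr\},\qquad p=\min(m,n).$$

Suppose that $\delta_r:=\delta-r\varepsilon>0$. For $|t|\le r$, the coefficients of $\mathcal S-t\mathcal P$ have pseudospectral separation at least $\delta_r$, and their spectral norms sum to at most $2\mu$. Therefore

$$L\le\frac{18\mu}{\delta_r^2}\min\Bigl\{\sqrt p,\ \frac{4\mu}{\delta_r}\Bigr\}. \tag{4.3}$$

### 4.2 Sharpness of the bound

We construct coefficients with eigenvalues on two interlaced grids, in such a way that the residues in (4.1) add up without cancellation. Let $N\ge2$ be even, let $K\ge N\log_2N$, and put $h=1/N$ and $a=\sqrt{KN}$. Then $2\le a\le K$ and $a^2h=K$. The constants implied by $O(\cdot)$ below are absolute, and those implied by $O_\tau(\cdot)$ depend only on a parameter $\tau\in(0,\frac12]$.

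*A matrix with a large, nearly constant resolvent entry.* Let $d=\lceil\log_2(1200a)\rceil$. For $\varrho\in\{2,6\}$, define the weighted cyclic shift $W_\varrho$ of order $d$ by

$$W_\varrho^{-1}e_1=ae_2,\qquad W_\varrho^{-1}e_i=\frac{e_{i+1}}{2\varrho}\quad(2\le i\le d,\ e_{d+1}=e_1).$$

Then $\|W_\varrho\|_2=2\varrho$ and

$$(zI-W_\varrho)^{-1}=-\frac1{1-2\varrho a\,(z/2\varrho)^d}\sum_{i=0}^{d-1}z^iW_\varrho^{-i-1}.$$

For $|z|\le\varrho$, the denominator is within $1/100$ of one, and the $i$th term of the sum has spectral norm at most $a2^{-i}$. Only the term $i=0$ contributes to the entry $f_\varrho(z)=e_2^T(zI-W_\varrho)^{-1}e_1$. Thus

$$\|(zI-W_\varrho)^{-1}\|_2\le3a,\qquad|f_\varrho(z)/a+1|\le1/99\qquad(|z|\le\varrho). \tag{4.4}$$

*The grid.* Let $\Theta$ be the diagonal matrix with entries $\lambda_{jk}=(j+\mathrm ik)h$, $0\le j,k<N$. Let $v$ and $w$ be the unit vectors with entries $h$ and $(-1)^{j+k}h$, and set

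$$g(z)=v^T(zI-\Theta)^{-1}w=h^2\sum_{j,k}\frac{(-1)^{j+k}}{z-\lambda_{jk}}.$$

If $\lambda_{jk}$ is a grid point nearest to $z$, then

$$g(z)=\frac{(-1)^{j+k}h^2}{z-\lambda_{jk}}+O(h). \tag{4.5}$$

To see this, partition the grid into $2\times2$ cells, viewed as squares of side $h$. Only $O(1)$ cells contain $\lambda_{jk}$ or lie within distance $h$ of $z$, and each of their terms other than the nearest is at most $2h$ in modulus. For any other cell, at distance between $lh$ and $(l+1)h$ from $z$, the four terms form a mixed second difference of modulus at most $2h/l^3$. There are $O(l)$ such cells for each $l\ge1$, and summing over $l$ proves (4.5).

For $i\ge2$, the $i$th nearest grid point is at a distance from $z$ of at least a constant times $h\sqrt i$. Hence, if $z$ is at least $\tau h/2$ away from the grid,

$$\|v^T(zI-\Theta)^{-1}\|_2^2=\|(zI-\Theta)^{-1}w\|_2^2=O_\tau(\log_2N). \tag{4.6}$$

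*The coefficients.* Define

$$P(\varrho,s)=\begin{bmatrix}W_\varrho&e_1v^T&0\\0&\Theta+sI&we_2^T\\0&0&W_\varrho\end{bmatrix},\qquad A=P(2,0),\qquad B=-P(6,\tau h).$$

Then $4\le\|A\|_2\le5$ and $12\le\|B\|_2\le13$. The two grids lie in $|z|\le\sqrt2$ and are at distance $\tau h$ from each other.

Suppose that $|z|\le\varrho$ and that $z$ is at least $\tau h/2$ away from the grid of $P(\varrho,s)$. By (4.4)–(4.6), the blocks of $(zI-P(\varrho,s))^{-1}$ have the following spectral norms:

- at most $3a$ or $2N/\tau$ on the diagonal;
- $O_\tau(a\sqrt{\log_2N})$ on the superdiagonal;
- at most $9a^2|g(z-s)|=O_\tau(a^2h)$ in the corner.

All of these are $O_\tau(K)$. If $|z|\le2$, this estimate applies to at least one of $A$ and $-B$. If $2\le|z|\le6$, it applies to $-B$. If $|z|\ge6$, then $\sigma_{\min}(zI-A)\ge1$. It follows that $1/\delta=O_\tau(K)$.

*The solution.* Let $x$ be the vector $e_1$ placed in the third block, let $y$ be the vector $e_2$ placed in the first block, and take $C=xy^T$, so that $\|C\|=1$. By (4.1), $y^TXx$ is the sum of the residues, at the eigenvalues of $A$, of

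$$y^T(zI-A)^{-1}x\cdot y^T(zI+B)^{-1}x=f_2(z)^2g(z)\cdot f_6(z)^2g(z-\tau h).$$

The eigenvalues of $W_2$ lie inside the annulus $2\le|z|\le6$, which contains no other eigenvalue of $A$ or $-B$. On $|z|=2$, both factors are $O(K)$, by (4.4) and (4.5). On $|z|=6$, the first is at most one in modulus and the second is $O(K)$. These eigenvalues thus contribute $O(K^2)$ in total, uniformly in $\tau$.

By (4.4) and (4.5), the residue at $\lambda_{jk}$ is

$$f_2(\lambda_{jk})^2f_6(\lambda_{jk})^2(-1)^{j+k}h^2g(\lambda_{jk}-\tau h)=-a^4h^3\beta_{jk}\bigl(\tau^{-1}+O(1)\bigr),\qquad|\beta_{jk}-1|\le\tfrac1{10}.$$

There are $h^{-2}$ grid points, and $a^4h=NK^2$. Therefore

$$-\operatorname{Re}\,y^TXx\ge NK^2\bigl(0.9\,\tau^{-1}-O(1)\bigr).$$

Fixing a sufficiently small absolute constant $\tau$ makes the last factor at least one. Since $2d\le2\log_2K+23$, we have proved the following.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every even $N\ge2$ and every $K\ge N\log_2N$, there exist complex matrices $A$ and $B$ of the same order $p\le N^2+2\log_2K+23$ with*

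$$16\le\mu\le18,\qquad\delta\ge c/K,\qquad\|\mathcal S^{-1}\|\ge NK^2.$$

If in addition $\log_2K\le N^2$, then $p=O(N^2)$, and the bound $9\sqrt p\,\mu/\delta^2$ of Theorem 4.1 is attained up to an absolute constant. The choice $K=N\log_2N$ gives $\|\mathcal S^{-1}\|\ge K^3/\log_2K$, so the exponent three in the dimension-free bound cannot be lowered.

## 5 Application to the mixed-precision Sylvester solver

We now denote the original data by $A_0$, $B_0$, and $C_0$, and put $\nu_0=\|A_0\|+\|B_0\|$. We follow the orthonormalization-based solver of [8, Alg. 4.1] and replace only its refinement stage.

> **Algorithm 5.1: Mixed-precision solver with restarts.**
>
> 1. Compute Schur decompositions of $A_0$ and $B_0$ in low precision, with quasi-triangular factors $T_A$ and $T_B$. Perform the remaining steps in high precision.
> 2. Orthonormalize the computed Schur vectors to obtain $Q_A$ and $Q_B$.
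> 3. Form $E\gets Q_A^*A_0Q_A-T_A$, $\ F\gets Q_B^*B_0Q_B-T_B$, and $C\gets Q_A^*C_0Q_B$.
> 4. Run $j$ cycles of Algorithm 3.1 and return $\widehat X\gets Q_AY_jQ_B^*$.

Let $A=T_A+E$ and $B=T_B+F$, and keep the earlier notation for these matrices. We assume that there are unitary matrices $U_A$ and $U_B$ such that

$$\begin{aligned}\|A-U_A^*A_0U_A\|&\le\tilde\gamma\|A_0\|,&\|B-U_B^*B_0U_B\|&\le\tilde\gamma\|B_0\|,\\ \|C-U_A^*C_0U_B\|&\le\tilde\gamma\|C_0\|,&\|\widehat X-U_AY_jU_B^*\|&\le\tilde\gamma\|Y_j\|,\end{aligned} \tag{5.1}$$

where $\tilde\gamma\le1/4$. With Householder QR in step 2, $\tilde\gamma$ is $u_h$ times a low-degree polynomial in $m$ and $n$ [13, sects. 3.5 and 19.3]. By (5.1), $\delta$ differs from $\operatorname{sep}_\lambda(A_0,-B_0)$ by at most $\tilde\gamma\nu_0$. We express the backward stability of step 1 as

$$\|E\|_2+\|F\|_2\le\varepsilon:=c_\ell u_\ell\mu\quad\text{with }c_\ell\ge1,\qquad\nu\le2\nu_0. \tag{5.2}$$

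Suppose that $\varepsilon\le q_0\delta$ for some $q_0\in(0,1)$. Choose $\theta=(1+q_0)/2$ and $\omega=1-\theta^2$, so that $r=1/\theta$. Then

$$\delta_r\ge\varepsilon\Bigl(\frac1{q_0}-\frac1\theta\Bigr)\ge(1-\theta)u_\ell\mu.$$

We also have $\omega\ge1-\theta$ and $\nu\le\sqrt{m+n}\,(\mu+2\varepsilon)\le3\sqrt{m+n}\,\mu$. Hence (4.3) gives

$$\xi\le\xi_0:=\frac{216\,\bar\gamma\sqrt{m+n}}{(1-\theta)^5\,u_\ell^2}\,\min\Bigl\{\sqrt p,\ \frac1{u_\ell}\Bigr\}. \tag{5.3}$$

By (5.1) and unitary invariance,

$$\|C_0-A_0\widehat X-\widehat XB_0\|\le\|R_j\|+\tilde\gamma\bigl(\|C_0\|+2\nu_0\|Y_j\|\bigr).$$

Furthermore, $\|Y_j\|\le\frac43\|\widehat X\|$, and so $b(Y_j)\le3(\|C_0\|+\nu_0\|\widehat X\|)$. Theorem 3.4 now yields a guarantee in which the condition number of $M$ does not appear.

**Theorem 5.1.** *Let $0<q_0<1$ and $\theta=(1+q_0)/2$. Let Algorithm 5.1 be run with $\omega=1-\theta^2$, and assume that its rounding errors satisfy (3.3)–(3.6), (5.1), and (5.2). If*

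$$c_\ell u_\ell\,\frac{\|A\|_2+\|B\|_2}{\operatorname{sep}_\lambda(A,-B)}\le q_0$$

*and the number $\xi_0$ in (5.3) is at most $1/20$, then every cycle takes at most $k_*$ steps, and*

$$\frac{\|C_0-A_0\widehat X-\widehat XB_0\|}{\|C_0\|+(\|A_0\|+\|B_0\|)\|\widehat X\|}\le6(7\xi_0)^j+12\gamma+3\tilde\gamma.$$

The hypothesis on $\xi_0$ concerns only $q_0$, the dimensions, and the two precisions. For fixed $q_0$, it holds when

$$\bigl(m+n+\ln(1/u_h)\bigr)\sqrt{m+n}\;\min\{\sqrt p,\,u_\ell^{-1}\}\;u_h$$

is a sufficiently small multiple of $u_\ell^2$.

With binary64 as the high precision, $u_\ell^2/u_h$ is $2^{37}$ for bfloat16 and $2^{31}$ for binary16 or TensorFloat-32. For binary32 the ratio is only $32$, and the worst-case hypothesis on $\xi_0$ fails. In that case the conclusion remains valid, with $\xi$ in place of $\xi_0$, for every equation that meets the other assumptions and satisfies (3.7).

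For a Lyapunov equation with stable $A$, the threshold has a familiar meaning. Let $\beta=\min_{y\in\mathbb R}\sigma_{\min}(\mathrm iyI-A)$ be the distance to instability. Taking $z$ imaginary in (2.1) gives $\delta\le2\beta$. Perturbations of norm less than $\beta$ leave both coefficients stable, so (2.2) gives $\delta\ge\beta$. Up to a factor of two, the low precision therefore has to resolve only the distance of $A$ to instability.

## 6 Conclusions

We have determined how accurate the Schur decompositions must be for stationary refinement of the Sylvester equation to converge for all complex backward errors. The threshold is $\frac12\operatorname{sep}_\lambda(A,-B)$ for the iteration of [8] and $\operatorname{sep}_\lambda(A,-B)$ with damping. If the high precision satisfies (3.7), a restarted iteration with the same cost per step attains a relative residual $O((m+n)u_h)$ throughout these ranges. Our comparison of the two separations shows that the ranges include equations far too ill conditioned for (1.2), and it reduces (3.7) to a sufficient condition on the precisions and the dimensions.

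These results concern convergence and accuracy. We report no timings, and near the threshold the number of steps can outweigh the savings from the low-precision decompositions. We leave open the exact threshold for real backward errors, and whether the logarithmic gap between the dimension-free bound in Theorem 4.1 and the examples in Theorem 4.2 can be closed.
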